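# A Sharp Coupling Threshold for Local Jacobian Approximation in Stochastic Optimization with Network Distribution Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with decision-dependent dynamics, an agent can estimate its influence on the steady state by solving a sensitivity equation on its own neighborhood. The D-NAD algorithm does this after moving the weights of the cut links to the diagonal. Every local problem is contractive, yet the known error bound for the assembled gradient grows like $\sqrt N$ with the number of agents. We determine the true worst-case error for symmetric weights. It has a phase transition at the effective coupling strength $2\sqrt2-2$. The error is bounded below this value, of order $\log N/\log\log N$ at it, and $N^{\beta+o(1)}$ above it, with an explicit exponent $\beta\in(0,1/2)$. Enlarging the neighborhoods reduces the error exponentially below the threshold. Above it, the error can instead grow exponentially with the radius, even on unweighted regular graphs of fixed degree. Moving only a fraction $\omega$ of the cut weights prevents this failure at every coupling strength if and only if $\omega\le3/4$. These results determine the worst-case closed-loop stationarity error.

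## I. Introduction

Decisions such as prices and recommendations reshape the distributions on which they are later evaluated [1], [2]. When the underlying states interact over a network, the gradient of a steady-state objective involves the inverse of a network-wide Jacobian, which no single agent knows.

Cai, He, Muehlebach, and Dörfler [3] address this obstacle with the distributed network-aware decision-response (D-NAD) algorithm. Each agent cuts its neighborhood out of the network, adds the lost weights to the diagonal, and sums a local Neumann series. The diagonal correction, which we call *lumping*, makes the local solution exact when all agents have identical derivatives.

The update direction, however, takes one block from each of $N$ different local solutions. We ask whether this assembled direction inherits the stability of its pieces, and whether more computation or larger neighborhoods make it more accurate. The answers depend on a single threshold.

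### A. Related Work

The closest result is the neighborhood error bound of [3, Theorem 2]. Its constant is a sum of $N$ squared matrix norms and has order $N$ even on a ring. It gives a gradient error of $\mathcal O(\sqrt N)$ and a squared stationarity error of $\mathcal O(N)$. No lower bound is given there.

Truncation to neighborhoods is also studied in graph-structured optimization. Brown et al. [4] show that the error of each single agent decays exponentially with the radius. Shin et al. [5] prove a maximum-norm bound whose prefactor is the total weight of the cut links. Emirov et al. [6] obtain $\ell^p$ bounds on graphs of polynomial growth. In contrast, we study the Euclidean error, which governs stationarity, with no restriction on degrees or growth. We show that agent-wise decay can coexist with exponential growth of this error.

In numerical linear algebra, the assembled operator is a restricted additive Schwarz operator [7] with singleton cores and modified boundary rows, as in optimized Schwarz methods [8]. The classical algebraic theory uses weighted maximum norms [9]. We borrow the idea of partial lumping from relaxed incomplete factorizations [10].

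Our analysis views a neighborhood as a controller that rejects steps of a random walk. Other models of controlled walks appear in [11], [12], and bounding all policies by a Bellman inequality is standard. The resulting maximal inequality ranges over subnetworks, whereas Starr's inequality [13] ranges over times.

### B. Contributions

We establish three sets of results.

- For every radius and lumping fraction, we give a necessary and sufficient condition for an error bound that is uniform in the network and the Neumann order. Under this condition, we find the exact decay rate in the radius.
- For the original one-hop algorithm, we determine the worst-case growth in $N$, including the critical case, and the exact growth rate in the Neumann order. At every coupling strength, the exponent of $N$ is strictly smaller than in [3].
- We bound the closed-loop stationarity error by the square of this approximation error. Linear–quadratic problems attain the bound within a factor of five.

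Section II sets up the problem, and Section III states the results. Section IV examines a linear–quadratic case, and Section V concludes. The appendix contains the proofs.

## II. Preliminaries and Problem Formulation

Norms are Euclidean or spectral. Agent $i\in[N]:=\{1,\dots,N\}$ has a decision $u_i$, a state $x_i\in\mathbb R^{n_x}$, dynamics $f_i(x_i,u_i,d_i)$, and an objective $\Phi_i(u_i,x_i)$.

### A. Network Distribution Dynamics

As in [3], the joint state follows
$$
x_{k+1}=\alpha Ax_k+(1-\alpha)f(x_k,u_k,d), \tag{1}
$$
where $\alpha\in(0,1)$, $f=\operatorname{col}(f_1,\dots,f_N)$, and $(x_0,d)$ is random.

**Assumption 1.** We have $A=W\otimes I_{n_x}$, where $W$ is symmetric, nonnegative, and stochastic. The map $f$ is continuously differentiable, $L$-Lipschitz in $x$ with $L\in(0,1)$, and $L_f^u$-Lipschitz in $u$.

This form of $A$ is more special than in [3], although it covers all symmetric weights when $n_x=1$. The local Jacobians may be heterogeneous and nonsymmetric. Our lower bounds use $n_x=1$ and lie within the model of [3].

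Distinct agents $j,k$ are linked if $W_{jk}>0$. We write
$$
\ell:=(1-\alpha)L,\qquad \gamma:=\ell+\alpha<1,\qquad \theta:=\frac{\alpha}{1-\ell}<1 .
$$
Here $\gamma$ is the contraction factor of (1), and we call $\theta$ the *effective coupling strength*.

### B. Problem Formulation

Let $h_A(u,d)$ be the fixed point of (1) and $\Phi:=\sum_i\Phi_i$. The agents minimize
$$
\widetilde\Phi(u):=\mathbb E_d\big[\Phi(u,h_A(u,d))\big].
$$
At a point $(x,u,d)$, set $c_j:=\partial_{x_j}f_j$, $q:=\nabla_x\Phi$, and
$$
H:=\alpha A+(1-\alpha)\operatorname{blkdiag}(c_j),\qquad G:=(I-H)^{-\top}.
$$
The centralized direction of [2], [3] is
$$
g(x,u,d):=\nabla_u\Phi+(1-\alpha)(\nabla_uf)^\top Gq. \tag{2}
$$
Only $Gq$ requires nonlocal information. Our problem is to quantify the error of its neighborhood approximation, uniformly over networks.

## III. Local Jacobian Approximation with Partial Lumping

### A. D-NAD with a Radius and a Lumping Fraction

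Fix an integer radius $\rho\ge1$, a fraction $\omega\in[0,1]$, and a Neumann order $R\in\mathbb N\cup\{\infty\}$. For $S\subseteq[N]$, let $W^S$ be the principal submatrix of $W$ on $S$, with its diagonal replaced by
$$
W^S_{jj}:=W_{jj}+\omega\sum_{k\notin S}W_{jk}.
$$
Put $H_S:=\alpha W^S\otimes I+(1-\alpha)\operatorname{blkdiag}(c_j)_{j\in S}$. Let $S_i$ be the set of agents within $\rho$ hops of $i$. The *assembled response* $M_R$ is defined by
$$
(M_Rq)_i:=\Big[\sum_{r=0}^R(H_{S_i}^\top)^rq_{S_i}\Big]_i. \tag{3}
$$

**Algorithm 1** (iteration $k$).

1. Draw a mini-batch from the law of $(x_k,d)$ generated by the decisions applied so far.
2. For each sample, agent $i$ collects $(c_j,q_j)_{j\in S_i}$ and evaluates (3).
3. Average (2) over the mini-batch, with $M_R$ in place of $G$, to obtain $\widehat g_k$.
4. Set $u_{k+1}=u_k-\eta\widehat g_k$.

The algorithm of [3] is the case $\rho=\omega=1$. For fixed $\alpha,L,\omega$, define
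$$
\mathcal E_N(\rho,R):=\sup\|M_R-G\|,\qquad \mathcal E_\infty(\rho,R):=\sup_N\mathcal E_N(\rho,R).
$$
The first supremum ranges over all $W$ with at most $N$ agents, all $n_x$, and all Jacobians with $\|c_j\|\le L$.

### B. Approximation Error Analysis

The results are expressed through
$$
\lambda_\omega:=\max\Big\{1,\frac{\omega+\sqrt{1+\omega^2}}2\Big\},\qquad \Lambda:=\ell+\alpha\lambda_\omega .
$$
A direct calculation gives
$$
\Lambda<1\iff\theta\lambda_\omega<1\iff\omega<\frac1\theta-\frac\theta4. \tag{4}
$$

**Theorem 1** (Network-independent error). *Let Assumption 1 and (4) hold. For all $\rho$ and $R$,*
$$
\mathcal E_\infty(\rho,R)\le\frac{\gamma^{R+1}}{1-\gamma}+\frac{2\theta^\rho}{1-\Lambda}.
$$
*The rate in $\rho$ is exact, since $\mathcal E_\infty(\rho,\infty)\ge\theta^{\rho+1}/2$.*

Thus a radius and an order of size $\mathcal O(\log(1/\varepsilon))$ give accuracy $\varepsilon$ on every network. The next theorem shows that (4) cannot be weakened.

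**Theorem 2** (Failure beyond the threshold). *Let Assumption 1 hold.*

*(a) If $\Lambda\ge1$, then $\mathcal E_\infty(\rho,\infty)=\infty$ for every $\rho$.*

*(b) If $\Lambda>1$, there is a degree $D$ such that, for every sufficiently large $\rho$, some simple $D$-regular graph with all link weights $1/D$ satisfies $\|M_R-G\|\ge2^\rho$ for all sufficiently large $R$.*

Condition (4) holds for every $\theta<1$ exactly when $\omega\le3/4$. For full lumping, it reads
$$
\theta<\theta_\star:=2\sqrt2-2\approx0.828 .
$$

The failure has a simple interpretation. With $\omega=1$, agent $i$ simulates a random walk that waits whenever it would leave $S_i$. Suitable neighborhoods steer the walks of many agents toward the same few agents, whose marginal costs are then counted far too often.

We next quantify this effect for the original algorithm. For $s\ge2$, define
$$
\kappa(s):=\max_{1\le t\le v}\frac{(t-1)\,(1-v^{2-s}t^{s-1})}{1+v^2}. \tag{5}
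$$
This function increases continuously and strictly from $\kappa(2)=0$ to the limit $(\sqrt2-1)/2=1/\theta_\star-1$; see Appendix F. For $\theta>\theta_\star$, let $s_\theta$ solve $\kappa(s_\theta)=1/\theta-1$, and put $\beta(\theta):=1/s_\theta$.

**Theorem 3** (Growth with the network size). *Let Assumption 1 hold, and let $\omega=1$. For fixed $\alpha,L$ and $N\to\infty$,*
$$
\mathcal E_N(1,\infty)=
\begin{cases}
\Theta(1),&\theta<\theta_\star,\\[2pt]
\Theta(\log N/\log\log N),&\theta=\theta_\star,\\[2pt]
N^{\beta(\theta)+o(1)},&\theta>\theta_\star .
\end{cases}
$$
*The upper bounds hold for $\mathcal E_N(\rho,R)$, uniformly in $\rho$ and $R$.*

The exponent $\beta(\theta)$ increases from $0$ to $1/2$ on $(\theta_\star,1)$. Hence the order $\sqrt N$ in [3] is never attained at a fixed coupling strength, but no smaller exponent is valid for all coupling strengths.

**Theorem 4** (Growth with the Neumann order). *Let Assumption 1 hold, and let $\rho=\omega=1$, so that $\Lambda=\ell+\alpha(1+\sqrt2)/2$. For $R\ge6$, the supremum over all networks and Jacobians satisfies*
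$$
\frac\alpha{12}\sum_{r=0}^{R-1}\Lambda^r\;\le\;\sup\|M_R\|\;\le\;\sqrt2\sum_{r=0}^R\Lambda^r .
$$
*The lower bound holds already with at most $3(2R)^{2R}$ agents.*

Since $\|G\|\le1/(1-\gamma)$, the error $\mathcal E_\infty(1,R)$ is $\Theta(R)$ at the threshold and $\Theta(\Lambda^R)$ above it. This happens even though every local series converges at rate $\gamma<1$.

The one-hop examples require very unequal link weights, as the next result shows.

**Proposition 5** (Balanced weights). *Let Assumption 1 hold, let $\rho=1$, and suppose that $W_{jk}\le1/\deg(j)$ for all linked $j,k$. Then $\|M_R\|\le(1-\ell)^{-1}(1-\theta)^{-3/2}$ for all $\omega$ and $R$.*

This covers Metropolis weights and the regular graphs of Theorem 2(b). On those graphs, the one-hop error is bounded while the $\rho$-hop error is at least $2^\rho$. More information can therefore make the gradient exponentially worse on the same network.

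### C. Convergence Analysis

Let $\widehat g_k^{\rm C}$ be the mini-batch average of (2). We write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditioning on the earlier iterations.

**Assumption 2.** The objective $\widetilde\Phi$ is $L_0$-smooth and bounded below, and $\nabla\widetilde\Phi(u)=\mathbb E_d[g(h_A(u,d),u,d)]$. The map $g$ is $L_g$-Lipschitz in $x$, and $\|\nabla_x\Phi\|\le L_\Phi^x$. Moreover, $\tau_0:=\mathbb E\|x_0-h_A(u_0,d)\|<\infty$ and
$$
\operatorname{Var}_k[\widehat g_k^{\rm C}]\le\sigma^2\big(1+\|\mathbb E_k\widehat g_k^{\rm C}\|^2\big).
$$

These are the properties used in the convergence proof of [3]. As there, we set $C_0:=(1-\alpha)^2(L_f^uL_\Phi^x)^2$.

**Theorem 6** (Closed-loop stationarity). *Let Assumptions 1 and 2 hold, and let $\eta=\eta_0/\sqrt T$ with $\eta_0>0$ sufficiently small. Then*
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2\le\frac C{\sqrt T}+5C_0\,\mathcal E_N(\rho,R)^2 .
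$$
*The admissible range of $\eta_0$ depends only on $\alpha$ and the constants in the assumptions. The constant $C$ depends in addition on $\eta_0$ and $\widetilde\Phi(u_0)-\inf\widetilde\Phi$.*

Under (4), the residual term is $C_0\cdot\mathcal O(\gamma^{2R}+\theta^{2\rho})$, with no factor of $N$.

## IV. Linear–Quadratic Case Study

The residual term in Theorem 6 is attained up to its numerical factor. Given any admissible $W$ and $c_i$, take $x_0=u_0=0$ and
$$
f_i=c_ix_i+L_f^uu_i,\qquad\Phi_i=\tfrac12\|u_i\|^2+q_i^\top x_i .
$$
Let $q$ be a leading right singular vector of $M_R-G$ with $\|q\|=L_\Phi^x$. Assumption 2 holds with $L_0=1$ and $L_g=\sigma=\tau_0=0$. The initial optimality gap is at most $C_0/(2(1-\gamma)^2)$.

With $\bar q:=(1-\alpha)L_f^uq$, we have
$$
\nabla\widetilde\Phi(u)=u+G\bar q,\qquad u_k=-\big(1-(1-\eta)^k\big)M_R\bar q .
$$
For $\eta=\eta_0/\sqrt T$, it follows that
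$$
\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\|\nabla\widetilde\Phi(u_k)\|^2=C_0\|M_R-G\|^2 .
$$
The worst-case limiting stationarity error thus lies between $C_0\mathcal E_N^2$ and $5C_0\mathcal E_N^2$.

In this example the optimality gap equals $\frac12\|\nabla\widetilde\Phi\|^2$. When (4) fails, the algorithm can therefore converge to a decision that is arbitrarily worse than its starting point.

For instance, $\alpha=L=0.8$ gives $\gamma=0.96$. Full lumping has $\Lambda\approx1.126$, so the worst-case one-hop error grows exponentially in $R$. The choice $\omega=3/4$ has $\Lambda=0.96$ and uses the same communication. Its price is the loss of exactness for identical agents.

## V. Conclusion

Neighborhood approximations of the network response are uniformly stable exactly when $\omega<1/\theta-\theta/4$. For D-NAD, this gives the threshold $2\sqrt2-2$. We determined the worst-case error below, at, and above it, together with the resulting closed-loop error.

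Open questions include i) the threshold for nonsymmetric or general block couplings, ii) the precise $N^{o(1)}$ factor in Theorem 3, and iii) whether the amplification occurs in random or empirical networks, since our examples are deliberately constructed.

## Appendix

### A. Two Reductions

*Scalar comparison.* For a block vector $y$, let $|y|$ be the vector of its block norms. Then $|H_S^\top y|\le(\ell I+\alpha W^S)|y|$ entrywise. Define
$$
p:=\frac{|q|}{1-\ell},\qquad z^S:=(I-\theta W^S)^{-1}p_S,\qquad z^i:=z^{S_i}.
$$
Summing the Neumann series gives
$$
\sum_{r\ge0}\big|(H_S^\top)^rq_S\big|\le z^S,\qquad\text{and hence}\qquad\|(M_Rq)_i\|\le z_i^i. \tag{A.1}
$$

All lower bounds use the *scalar instance* $n_x=1$, $c_j=L$. In this instance, $M_R$ is entrywise nonnegative and increases to $M_\infty$. For $q\ge0$, we have $(M_\infty q)_i=z_i^i$, so $\|M_\infty\|\ge\|(z_i^i)_i\|/\|p\|$. Because $\|G\|\le1/(1-\gamma)$, growth of the error follows from growth of $\|M_R\|$.

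*Links of weight zero.* In lower bounds on a supremum over networks, we may add links of weight zero. Indeed, let $W'$ be a symmetric stochastic matrix whose graph is the enlarged graph. For $\epsilon\in(0,1)$, the matrix $(1-\epsilon)W+\epsilon W'$ has the prescribed neighborhoods. With the neighborhoods fixed, $M_R$ and $G$ are continuous as $\epsilon\to0$.

### B. Proof of Theorem 1

**Lemma 7** (Maximal inequality over subnetworks). *Let $V_j:=\max_{S\ni j}z_j^S$, where $S$ ranges over all subsets of $[N]$ containing $j$. Under (4), $\|V\|\le\|q\|/(1-\Lambda)$.*

*Proof.* Row $j$ of $z^S=p_S+\theta W^Sz^S$, for a maximizing $S$, yields
$$
V_j\le p_j+\theta\sum_kW_{jk}\max\{\omega V_j,V_k\}. \tag{A.2}
$$
For $0\le x\le y$,
$$
x\max\{\omega x,y\}+y\max\{\omega y,x\}=\max\{2xy,\;xy+\omega y^2\}\le\lambda_\omega(x^2+y^2).
$$
The last step holds because the two quadratic forms have largest eigenvalues $1$ and $(\omega+\sqrt{1+\omega^2})/2$.

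Multiply (A.2) by $V_j$, sum over $j$, and symmetrize in $j,k$. This gives $\|V\|^2\le\|p\|\|V\|+\theta\lambda_\omega\|V\|^2$. Finally, $(1-\ell)(1-\theta\lambda_\omega)=1-\Lambda$. ∎

*Upper bound.* Let $y^{S,n}:=\sum_{r=0}^n(H_S^\top)^rq_S$. Fix $i$, and for $j\in S_i$ put
$$
Z_j:=\sup_n\big\|y_j^{S_i,n}-y_j^{[N],n}\big\|.
$$
By (A.1), $Z_j\le2V_j$.

If $\operatorname{dist}(i,j)<\rho$, no link of $j$ is cut, so both sequences obey the same recursion at $j$. They also agree for $n=0$. Hence $Z_j\le\ell Z_j+\alpha\sum_kW_{jk}Z_k$, that is, $Z_j\le\theta\sum_kW_{jk}Z_k$.

Iterating $\rho$ times gives $Z_i\le2\theta^\rho(W^\rho V)_i$. Since $\|W\|=1$, Lemma 7 implies
$$
\Big\|M_R-\sum_{r=0}^R(H^\top)^r\Big\|\le\frac{2\theta^\rho}{1-\Lambda}.
$$
The remaining tail of the series for $G$ has norm at most $\gamma^{R+1}/(1-\gamma)$.

*Lower bound.* Take the scalar instance on the hypercube $\{0,1\}^D$ with weights $1/D$. Let $q_j=\pm1$ according to the parity of $j$. Then $(1-\ell)Gq=q/(1+\theta)$. By symmetry, $(1-\ell)M_\infty q=\zeta_0q$, where
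$$
\zeta_k=(-1)^k+\theta\Big[\tfrac kD\zeta_{k-1}+\big(1-\tfrac kD\big)\zeta_{k+1}\Big]\quad(0\le k\le\rho),\qquad\zeta_{\rho+1}:=\omega\zeta_\rho .
$$
As $D\to\infty$, $\zeta_0$ tends to $\sum_{k<\rho}(-\theta)^k+(-\theta)^\rho/(1-\theta\omega)$. The distance of this limit from $1/(1+\theta)$ is
$$
\theta^\rho\Big(\frac1{1-\theta\omega}-\frac1{1+\theta}\Big)\ge\frac{\theta^{\rho+1}}2 .\qquad∎
$$

### C. Proof of Theorem 2

*A layered core.* Choose integers $b\ge m\ge2$, $K\ge1$, and $h\ge\rho+2$. Layer $k\in\{0,\dots,h\}$ consists of the agents
$$
\big([m]^k\times[b]^{h-k}\big)\times[K].
$$
We call the first $h$ coordinates the agent's word. Link agents in layers $k$ and $k+1$, with weight $w$, if their words agree outside position $k+1$. An interior agent has $Km$ upper and $Kb$ lower neighbors.

The *cone* of an agent $i$ in layer $0$ is the set of agents reachable from $i$ by upward steps. A cone agent in layer $k\ge2$ has exactly $K$ lower neighbors in the cone. We will add auxiliary agents so that the following holds for every $i$ in layer $0$:

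$(\ast)$ In each layer above $\rho$, the agents of $S_i$ are exactly those in the cone of $i$.

The whole cone then lies in $S_i$. Every cone agent in a layer $k\ge\rho+2$ has cut weight at least $K(b-1)w$.

Put $v:=\sqrt{b/m}$. Let $p=v^k$ on layer $k$ and $p=0$ outside the core. If layer $0$ has $n_0$ agents, then $\|p\|^2=(h+1)n_0$. Define
$$
\xi:=\theta Kw\sqrt{mb},\qquad\Gamma:=\frac{\xi}{1-\theta\omega Kw(b-1)} .
$$
Let $\mu_k$ be the minimum of $z_j^i/v^k$ over the cone agents $j$ in layer $k$, and let $\mu_{h+1}:=0$. Dropping nonnegative terms from $z^i=p_{S_i}+\theta W^{S_i}z^i$ gives $\mu_k\ge\xi\mu_{k+1}$ for all $k$, and $\mu_k\ge1+\Gamma\mu_{k+1}$ for $k\ge\rho+2$. Summing $(z_i^i)^2$ over layer $0$, we obtain
$$
\|M_\infty\|\ge\frac{\xi^{\rho+2}}{\sqrt{h+1}}\sum_{r=0}^{h-\rho-2}\Gamma^r. \tag{A.3}
$$

Suppose that $\Lambda\ge1$. Then $\lambda_\omega>1$, and $v_*:=2\lambda_\omega$ satisfies $(v_*+\omega v_*^2)/(1+v_*^2)=\lambda_\omega$. If $m\to\infty$, $b/m\to v_*^2$, and $Kw(m+b)\to1$, then
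$$
\xi\to\frac{\theta v_*}{1+v_*^2}>0,\qquad\Gamma\to\Gamma_*:=\frac{\theta v_*}{1+v_*^2-\theta\omega v_*^2}\ge1. \tag{A.4}
$$
Moreover, $\Gamma_*>1$ if $\Lambda>1$.

*Part (a).* Take $K=1$ and $w=1/(m+b)$. Join each $i$ in layer $0$ to each agent of its cone above layer $\rho$ by a separate path of $\rho$ zero-weight links. Put all unused row weight on the diagonal.

A path of length at most $\rho$ from $i$ to a layer above $\rho$ must traverse an added path, and must therefore equal it. This proves $(\ast)$. By (A.3) and (A.4), the supremum of $\|M_\infty\|$ is at least $c(h-\rho-1)/\sqrt{h+1}$, with $c>0$ independent of $h$. Let $h\to\infty$.

*Part (b).* By (A.4), fix $m,b$ so that $\Gamma>1$ when $Kw=1/(m+b+1)$. Choose an integer $\chi\ge2$ with $\xi\Gamma^{\chi-1}\ge3$. Set
$$
K:=b^{4\chi},\qquad D:=K(m+b+1),\qquad w:=1/D,\qquad h:=\chi\rho .
$$
The degree $D$ does not depend on $\rho$.

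Make each core agent the root of its own complete $K$-ary tree of depth $e:=\lfloor(\rho-1)/2\rfloor$. For each pair of agents joined in part (a), now taken in the present core, connect an unused leaf of one tree to an unused leaf of the other by a path of length $\rho-2e\in\{1,2\}$. Each agent belongs to at most $2Kb^h=2K^{1+\rho/4}$ pairs. This is at most $K^e$ for $\rho\ge12$, so there are enough leaves.

A path between distinct core agents through auxiliary agents has length at least $\rho$, with equality only for the designated pairs. Thus $(\ast)$ holds, and all degrees are at most $D$.

To make the graph regular, take copies indexed by $\{0,1\}^D$. If an agent has degree $D-f$, link it to its own copies across the first $f$ coordinate directions. Projection onto a copy does not lengthen paths, so distances within each copy are unchanged. Applying (A.3) in one copy gives
$$
\|M_\infty\|\ge\frac{(\xi/\Gamma)^2\,3^\rho}{\sqrt{\chi\rho+1}} .
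$$
For large $\rho$, this exceeds $2^\rho+1/(1-\gamma)$. Since $M_R\to M_\infty$, the claim follows. ∎

### D. Networks of Nested Sets

The sharp one-hop lower bounds require a construction with control on the number of agents.

Fix reals $v>1$ and $b\ge v^2$, and integers $J,\nu\ge1$. Put
$$
h:=J\nu,\qquad a:=\frac1{1+v^2},\qquad P_0:=1,\quad P_{r+1}:=\lceil bP_r\rceil,\quad P:=P_J .
$$
Then $b^J\le P\le b^{J+1}/(b-1)$.

For $k=eJ+r$ with $0\le e<\nu$ and $0\le r\le J$, let $\mathcal F_k$ consist of the following subsets of $[P]^\nu$:
$$
[P]^e\times Q\times\{x_{e+2}\}\times\dots\times\{x_\nu\},\qquad Q\subseteq[P],\quad|Q|=P_r .
$$
The two descriptions at an interior multiple of $J$ agree. We have $|\mathcal F_k|\le2^PP^{\nu-e-1}$ and $v^{2k}\le b^k\le P^{e+1}$. Hence $v^{2k}|\mathcal F_k|\le2^PP^\nu$.

Let $n_0:=P^\nu$, and let $n_{k+1}$ be the least multiple of $|\mathcal F_{k+1}|$ that is at least $n_k/v^2$. By induction,
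$$
n_0\le v^{2k}n_k\le\sum_{r=0}^kv^{2r}|\mathcal F_r|\le(1+h2^P)\,n_0. \tag{A.5}
$$

Layer $k$ has $n_k$ agents. Each agent $j$ in it carries a set $F(j)\in\mathcal F_k$, and all sets are used equally often. Link two agents in different layers whenever their sets are nested.

The links between layers $k$ and $k+1$ form a biregular graph. Give them equal weights, with total $a$ at each agent of layer $k$. Their total at an agent of layer $k+1$ is then $an_k/n_{k+1}\le av^2=1-a$. Give all other links weight zero, and complete $W$ on the diagonal.

Suppose that $j$ lies in layer $k=eJ+r$ with $1\le r\le J$, and that $x\in F(j)$. Among the subsets of $F(j)$ in $\mathcal F_{k-1}$, the fraction containing $x$ is $P_{r-1}/P_r\le1/b$. Therefore
$$
\sum_{j'\text{ in layer }k-1,\ x\in F(j')}W_{jj'}\le\frac{av^2}b. \tag{A.6}
$$

### E. Proof of Theorem 4

*Upper bound.* For $V\ge0$, put $m_{jk}:=\max\{V_j,V_k\}$ and
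$$
(\mathcal TV)_j:=\sum_kW_{jk}m_{jk},\qquad\|V\|_*^2:=\sum_{j,k}W_{jk}m_{jk}^2 .
$$
On nonnegative vectors, $\|\cdot\|_*$ is monotone, homogeneous, and subadditive. It satisfies $\|V\|\le\|V\|_*\le\sqrt2\|V\|$.

Let $Y=\mathcal TV$. Then $\sum_{j,k}W_{jk}Y_j^2=\sum_{j,k}W_{jk}m_{jk}Y_j$. Completing the square and symmetrizing gives
$$
\sum_{j,k}W_{jk}\Big[\big(Y_j-\tfrac12m_{jk}\big)^2+\big(Y_k-\tfrac12m_{jk}\big)^2\Big]=\tfrac12\|V\|_*^2 .
$$
The bracket is at least $(\max\{Y_j,Y_k\}-\frac12m_{jk})^2$. By Minkowski's inequality,
$$
\|\mathcal TV\|_*\le\Big(\frac12+\frac1{\sqrt2}\Big)\|V\|_*=\lambda_1\|V\|_* .
$$

Now let $V_j^{(r)}:=\max_{S\ni j}\|[(H_S^\top)^rq_S]_j\|$. As in (A.2), $V^{(r+1)}\le\ell V^{(r)}+\alpha\mathcal TV^{(r)}$. Hence
$$
\|V^{(r)}\|\le\|V^{(r)}\|_*\le\Lambda^r\|V^{(0)}\|_*\le\sqrt2\Lambda^r\|q\|.
$$
Summing over $r\le R$ proves the upper bound.

*Lower bound.* Use Appendix D with $v=1+\sqrt2$, $J=1$, and $b=\nu=h=2R$. Then $|\mathcal F_k|=h^{h-k}$ and $h\ge2v^2$. Thus (A.5) gives $n_0\le v^{2k}n_k\le2n_0$, and there are at most $3h^h$ agents. Also,
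$$
av=\frac1{2\sqrt2},\qquad1-a+av=\lambda_1 .
$$

Let $q=v^k$ on layer $k$. Fix $i$ in a layer $k_0\le R$, and let $U$ be the set of agents of $S_i$ in higher layers. The set $U$ is closed under upward steps.

Consider $j\in U$. Its neighbors in $S_i$ one layer down lie in $U\cup\{i\}$, so their sets contain $F(i)$. By (A.6), $W^{S_i}_{jj}\ge1-a-1/h$. Since $H_{S_i}=\ell I+\alpha W^{S_i}$, induction on $r$ gives
$$
[H_{S_i}^rq_{S_i}]_j\ge(\Lambda-\alpha/h)^rq_j\qquad\text{for }j\in U\text{ in layers at most }h-r .
$$
For $r<R$, we have $(\Lambda-\alpha/h)^r\ge\Lambda^r(1-1/h)^r\ge\Lambda^r/2$. One initial upward step from $i$ then yields
$$
(M_Rq)_i\ge\frac{\alpha}{4\sqrt2}\,q_i\sum_{r<R}\Lambda^r .
$$
Layers $0,\dots,R$ carry at least a quarter of $\|q\|^2$. The claim follows from $8\sqrt2<12$. ∎

### F. Proof of Theorem 3

*Properties of $\kappa$.* Write the function maximized in (5) as
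$$
\psi_s(t,v)=\frac{t-1}{1+v^2}\Big(1-\frac{v^2}t\Big(\frac tv\Big)^s\Big).
$$
It vanishes at $t=1$. It is at most $(v-1)/(1+v^2)$, which is independent of $s$ and tends to zero as $v\to\infty$. Hence the maximum is attained and is continuous in $s$.

Clearly $\kappa(2)=0$. For $s>2$, taking $v=2$ and $t$ close to $1$ shows that $\kappa(s)>0$. Every maximizer then has $1<t<v$, so $\kappa$ is strictly increasing. Its limit is $\max_{v\ge1}(v-1)/(1+v^2)=\lambda_1-1$.

**Lemma 8** (Dependence on the overlap). *Let $\omega=1$, $s\ge2$, and $n:=\max_j|S_j|$. If $\kappa(s)<1/\theta-1$, then for all $\rho$ and $R$,*
$$
\|M_R\|\le\frac{n^{1/s}}{1-\gamma-\alpha\kappa(s)} .
$$

*Proof.* By continuity, assume that $p>0$. For $j\in S_i$,
$$
(1-\theta)z_j^i=p_j+\theta\sum_{k\in S_i}W_{jk}(z_k^i-z_j^i). \tag{A.7}
$$
Define $V_j:=\big(\sum_{i:\,j\in S_i}(z_j^i)^s\big)^{1/s}$. This sum has $|S_j|\le n$ terms.

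Multiply (A.7) by $V_j^{2-s}(z_j^i)^{s-1}$ and sum over $i,j$. The left side becomes $(1-\theta)\|V\|^2$. By Hölder's inequality, the terms containing $p$ total at most $n^{1/s}\langle p,V\rangle$.

Next consider a link $\{j,k\}$, ordered so that $v:=V_k/V_j\ge1$. An index $i$ with $j,k\in S_i$ contributes $\theta W_{jk}$ times
$$
V_j^{2-s}(z_j^i)^s\,(t-1)(1-v^{2-s}t^{s-1}),\qquad t:=z_k^i/z_j^i .
$$
This expression is nonpositive unless $1\le t\le v$. It is therefore always at most $V_j^{2-s}(z_j^i)^s\kappa(s)(1+v^2)$. Its sum over $i$ is at most $\kappa(s)(V_j^2+V_k^2)$.

Summing over links gives
$$
(1-\theta)\|V\|^2\le n^{1/s}\|p\|\|V\|+\theta\kappa(s)\|V\|^2 .
$$
The claim follows from (A.1) and $z_i^i\le V_i$. ∎

*The case $\theta<\theta_\star$.* Both bounds follow from Theorem 1.

*The case $\theta=\theta_\star$.* Here $\Lambda=1$. Choose the largest $R$ with $3(2R)^{2R}\le N$, so that $R=\Theta(\log N/\log\log N)$. The scalar instance in Theorem 4 has $\|M_\infty\|\ge\|M_R\|\ge\alpha R/12$. This proves the lower bound.

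For the upper bound, write $t=ve^{-x}$ with $x\ge0$. Since $t-1\le e^{-x}(v-1)$ and $v^2/t\ge1$,
$$
\psi_s(t,v)\le(\lambda_1-1)\,e^{-x}(1-e^{-sx}).
$$
If $x\le\frac{\log s}{2s}$, then $1-e^{-sx}\le1-s^{-1/2}\le1-\frac{\log s}{4s}$. Otherwise, $e^{-x}\le1-\frac{\log s}{4s}$. Hence
$$
\kappa(s)\le(\lambda_1-1)\Big(1-\frac{\log s}{4s}\Big).
$$
At the threshold, $\alpha(\lambda_1-1)=1-\gamma$. For $N\ge8$, Lemma 8 with $s=\log N$ gives
$$
\|M_R\|\le\frac{4e}{1-\gamma}\cdot\frac{\log N}{\log\log N}.
$$

*The case $\theta>\theta_\star$.* Lemma 8 applies to every $s\in[2,s_\theta)$, which proves the upper bound.

For the lower bound, let $s=s_\theta$, and let $(t,v)$ maximize $\psi_s$. Put
$$
b:=(v/t)^s,\qquad y:=v^{2-s}t^{s-1}=\frac{v^2}{bt}\in(0,1).
$$
The maximizer is interior. Its first-order conditions are
$$
\frac{(s-1)y}{1-y}=\frac t{t-1},\qquad\frac{(s-2)y}{1-y}=\frac{2v^2}{1+v^2}>1 .
$$
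Subtracting gives $y/(1-y)<1/(t-1)$. Thus $yt<1$, that is, $b>v^2$. We may therefore use the network of Appendix D with these $v$ and $b$.

Let $p$ be the indicator of layer $h$. If $i$ lies in layer $0$ and $F(i)=\{x\}$, then $S_i$ consists of all agents whose set contains $x$. Define $\phi_j:=t^{k-h}$ for $j\in S_i$ in layer $k$. For $k<h$, (A.6) gives
$$
\begin{aligned}
\big[(I-\theta W^{S_i})\phi\big]_j
&\le\phi_j\Big[1-\theta-\theta a(t-1)+\theta\frac{av^2}b\Big(1-\frac1t\Big)\Big]\\
&=\phi_j\,[1-\theta-\theta\kappa(s)]=0 .
\end{aligned}
$$
In layer $h$, the left side is at most $\phi_j=1=p_j$.

Since $(I-\theta W^{S_i})^{-1}$ is nonnegative, $z^i\ge\phi$. In particular, $z_i^i\ge t^{-h}$. By (A.5),
$$
\|M_\infty\|\ge\sqrt{\frac{n_0}{n_h}}\;t^{-h}\ge\frac{b^{h/s}}{\sqrt{1+h2^P}} .
$$

The network has at most $(h+1)(1+h2^P)P^\nu$ agents, where $h=J\nu$. Fix $J$, and choose the largest $\nu$ for which this number is at most $N$. Then $\nu\sim\log N/\log P$, and
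$$
\liminf_{N\to\infty}\frac{\log\mathcal E_N(1,\infty)}{\log N}\ge\frac{J\log b}{s\log P}.
$$
Since $P\le b^{J+1}/(b-1)$, letting $J\to\infty$ gives the lower bound $1/s=\beta(\theta)$. ∎

### G. Proof of Proposition 5

Let $Q^i:=(I-\theta W^{S_i})^{-1}$. Its row sums are at most $1/(1-\theta)$. For $j\in S_i\setminus\{i\}$, the identity $Q^i=I+\theta Q^iW^{S_i}$ gives
$$
Q^i_{ij}\le\theta Q^i_{ij}+\frac{\theta}{(1-\theta)\deg(j)} .
$$
Assemble the entries $Q^i_{ij}$ into an $N\times N$ matrix, with zeros for $j\notin S_i$. Its column sums are at most
$$
\frac1{1-\theta}+\frac\theta{(1-\theta)^2}=\frac1{(1-\theta)^2}.
$$
Its spectral norm is at most the geometric mean of its largest row and column sums, hence at most $(1-\theta)^{-3/2}$. Now apply (A.1). ∎

### H. Proof of Theorem 6

We follow the descent and tracking argument of [2], [3]. Put $\varepsilon:=\sqrt{C_0}\,\mathcal E_N(\rho,R)$, so that $\|\widehat g_k-\widehat g_k^{\rm C}\|\le\varepsilon$.

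For the realized decisions, let $\tau_k:=\mathbb E_{(x_0,d)}\|x_k-h_A(u_k,d)\|$. The fixed-point equation shows that $h_A$ is $L_f^u/(1-L)$-Lipschitz in $u$. By Assumptions 1 and 2,
$$
\|\mathbb E_k\widehat g_k^{\rm C}-\nabla\widetilde\Phi(u_k)\|\le L_g\tau_k,\qquad\tau_{k+1}\le\gamma\tau_k+\frac{\eta L_f^u}{1-L}\|\widehat g_k\|. \tag{A.8}
$$

Let $X$, $Y$, and $Z$ be the sums over $k<T$ of $\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2$, $\mathbb E\|\widehat g_k\|^2$, and $\mathbb E\tau_k^2$. They are finite by induction on $k$. Below, $C'$ denotes constants depending only on $\alpha$ and the constants in the assumptions.

Combine (A.8) with the variance bound and the inequality $(\gamma x+y)^2\le\gamma x^2+y^2/(1-\gamma)$. This gives
$$
Z\le C'(1+\eta^2Y),\qquad Y\le C'(X+Z+T+T\varepsilon^2).
$$
For small $\eta_0$, it follows that $Y\le C'(X+T+T\varepsilon^2)$.

The conditional bias of $\widehat g_k$ is at most $L_g\tau_k+\varepsilon$. Summing the smoothness inequality therefore yields
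$$
\frac X2\le\frac{\widetilde\Phi(u_0)-\inf\widetilde\Phi}\eta+L_g^2Z+T\varepsilon^2+\frac{L_0\eta}2Y .
$$
The terms containing $Y$ and $Z$ total at most $C'+C'\eta(X+T+T\varepsilon^2)$. Choosing $\eta_0$ with $C'\eta_0\le1/4$, we obtain
$$
\frac X4\le\frac{\widetilde\Phi(u_0)-\inf\widetilde\Phi}\eta+C'(1+\eta T)+\frac54T\varepsilon^2 .
$$
Multiplying by $4/T$ and substituting $\eta=\eta_0/\sqrt T$ completes the proof. ∎
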